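# How Often Must a Clustering Change in the Random-Order Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ points in $\mathbb R^d$ arrive in random order, and that we must hold a $(1+\epsilon)$-approximate $(k,\ell)$-clustering after every arrival, for a fixed $\ell\ge1$. Algorithms of low average sensitivity are known to change their solutions rarely in this model. We ask how many changes are actually needed.

We first show that $O((k+1/\epsilon)\log n)$ expected calls to any $\alpha$-approximation algorithm suffice to maintain a $(1+\epsilon)\alpha$-approximation. Next, for $\epsilon\le1/k$, we use an exact offline solver to maintain a $(1+\epsilon)$-approximation with $O(k^{1/3}\epsilon^{-2/3}\log^2(2/\epsilon)\log n)$ expected changes. Neither bound depends on the dimension or the aspect ratio.

For $k\ge2$ and large $n$, the first bound is optimal when $\epsilon\ge1/k$, and the second is optimal for $k$-median up to a factor $O(\log^3(2/\epsilon))$. Finally, already for $1$-median on a line, an algorithm whose output distribution depends only on the current point set needs $\Omega(\epsilon^{-1}\log n)$ changes for large $n$.

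## 1 Introduction

Euclidean $(k,\ell)$-clustering asks for $k$ centers, and charges each input point the $\ell$-th power of its distance to the nearest one. The cases $\ell=1$ and $\ell=2$ are $k$-median and $k$-means. When points arrive one by one, we call a step at which the set of centers changes a *reclustering*. Each reclustering invalidates whatever was computed from the old centers, so we want few of them.

Yoshida and Ito [18] bounded the number of reclusterings in the random-order model through *average sensitivity*, the expected total variation distance between the outputs before and after deleting a random point. They couple the outputs of an algorithm of low average sensitivity on consecutive prefixes. This gives $\tilde O(dk^2\epsilon^{-3}\log n)$ reclusterings, with a $(1+\epsilon)\alpha$-approximation at each step with constant probability.

An algorithm obtained in this way is *order-oblivious*: given the points so far and their order, the distribution of its current output depends only on the points. The online problem does not require this property. How many reclusterings are needed without it, and does it cost anything?

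### Our results

Let $R$ denote the number of reclusterings. Hidden constants depend only on $\ell$.

**Lazy transformation (Theorem 3.1).** Rerun an $\alpha$-approximation algorithm whenever the cost of the current solution has grown by a factor $1+\epsilon$. This maintains a $(1+\epsilon)\alpha$-approximation at all steps, and $\mathbb ER=O(K\log(2+n/K))$ for $K=k+1/\epsilon$.

**High accuracy (Theorem 4.1).** For $\epsilon\le1/k$, a $(1+\epsilon)$-approximation can be maintained at all steps with
$$\mathbb ER=O\big(k^{1/3}\epsilon^{-2/3}\log^2(2/\epsilon)\log n\big).$$
This algorithm solves every prefix exactly, and we make no claim about its running time.

**Lower bounds (Theorem 5.1).** For $k\ge2$ and large $n$, every finite approximation ratio requires $\Omega(k\log(n/k))$ reclusterings. For $\epsilon\le1/k$, $k$-median on a line requires $\Omega(k^{1/3}\epsilon^{-2/3}\log n/\log(2/\epsilon))$.

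Hence, for $k$-median with $k\ge2$ and large $n$, the optimal number of reclusterings is
$$\big(k+k^{1/3}\epsilon^{-2/3}\big)\log n$$
up to powers of $\log(2/\epsilon)$. The same holds for every $\ell$ if the instance may prescribe the set of allowed centers. For every $\ell$, ratio $1+1/k$ needs only a constant factor more reclusterings than an arbitrary finite ratio.

For $\ell>1$, unrestricted centers and $\epsilon<1/k$, our bounds do not match: the lower bound has $\sqrt{k/\epsilon}$ in place of $k^{1/3}\epsilon^{-2/3}$.

**Separation (Theorem 5.3).** Order-oblivious algorithms need $\Omega(\epsilon^{-1}\log(\epsilon^2n))$ reclusterings for $1$-median on a line. Thus no improvement in average sensitivity can make the coupling approach reach the exponent $2/3$.

The intuition for this exponent is as follows. Suppose that we recompute an optimum $M$ times while the input doubles. Between recomputations the cost grows by a fraction about $1/M$, but so does the optimal cost. The difference is a generalization error, of relative size about $\sqrt{k/M}$. Solving $M^{-1}\sqrt{k/M}=\epsilon$ gives $M=k^{1/3}\epsilon^{-2/3}$. The main difficulty is that a few points may carry most of the cost, so the cost need not concentrate.

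### Related work

Lattanzi and Vassilvitskii [12] introduced consistent clustering, which counts the individual centers that change. For adversarial orders, $k\,\mathrm{polylog}$ center changes suffice for a constant ratio [9], and for ratio $1+\epsilon$ with fixed $\epsilon$ [4]. The logarithms involve both $n$ and the aspect ratio. The number of center changes is at most $2kR$, so Theorem 3.1 improves the random-order bound of [18] from $\tilde O(dk^3\epsilon^{-3}\log n)$ to $O(k(k+1/\epsilon)\log n)$. We do not claim optimality in this measure when $k$ grows.

Dong and Yoshida [7] and Sakaue and Yoshida [15] derive random-order regret bounds from average sensitivity. Online coresets [17] also bound the number of reclusterings, by the size of the coreset. However, coresets need $\Omega(k/\epsilon^2)$ points in high dimension [5].

The trigger in our lazy transformation is not new; see, e.g., [20]. Our contribution there is the analysis. The $\Omega(k\log(n/k))$ bound adapts the record argument that Moshkovitz [14] used for no-substitution clustering. Dimension-free generalization rates for clustering bounded data are known [3]; we need a version that is uniform over scales.

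## 2 Preliminaries

Point sets are multisets with labeled elements. For a function $f$, we write $f(S)=\sum_{x\in S}f(x)$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Throughout, $\epsilon\in(0,1]$ and $n\ge2$.

A *solution* is a nonempty set $Z$ of at most $k$ points from a fixed nonempty closed set $\mathcal C\subseteq\mathbb R^d$. The standard problem has $\mathcal C=\mathbb R^d$, and our upper bounds hold for every $\mathcal C$. Let $c_Z(x)=\mathrm{dist}(x,Z)^\ell$ and $\mathrm{OPT}(S)=\min_Zc_Z(S)$.

The input $X$ is revealed in a uniformly random order $x_1,\dots,x_n$. We write $X_t=\{x_1,\dots,x_t\}$, and $Z_t$ for the output at step $t$. Then $R=|\{t\ge2:Z_t\ne Z_{t-1}\}|$. Our algorithms do not know $n$.

$D^\ell$-sampling picks a uniformly random first center. It then repeatedly adds an input point with probability proportional to its current cost, and stops early if the cost is zero. We use it only in the analysis.

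**Theorem 2.1.** Let $B(Y)$ be the output of $D^\ell$-sampling with $2k$ centers on $Y$, where $|Y|\ge2$.

1. ([18, Theorem 2.1]) $\sum_{x\in Y}d_{TV}(B(Y),B(Y-x))=O(k)$.
2. ([16, Corollary 1], and [1] for $k=1$) $\mathbb E\,c_{B(Y)}(Y)=O(\mathrm{OPT}(Y))$.

We also need a variant of the total sensitivity bound of [11]. For $x\in Y$, define
$$\xi(x,Y)=\sup\left\{\min\Big\{1,\frac{c_Z(x)}{\epsilon\,\mathrm{OPT}(Y)}\Big\}\;:\;c_Z(Y-x)\le2\,\mathrm{OPT}(Y)\right\}.$$

**Lemma 2.2.** For every $Y$, the following hold, where $C_0=2(1+3^{\ell-1})$.

1. $\mathrm{OPT}(Y)\le C_0\,\mathrm{OPT}(Y-x)$ for all but $O(k)$ points $x\in Y$.
2. $\sum_{x\in Y}\xi(x,Y)=O(k/\epsilon)$.

**Proof.** Let $A$ be optimal for $Y$, and ignore the at most $k$ points in singleton clusters. For $x$ in another cluster $P$, put $\sigma(x)=c_A(x)+c_A(P)/(|P|-1)$. For any $Z$ and $y\in P-x$, we have $c_Z(x)\le3^{\ell-1}(c_A(x)+c_A(y)+c_Z(y))$. Averaging over $y$ gives
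$$c_Z(x)\le3^{\ell-1}\Big(\sigma(x)+\frac{c_Z(Y-x)}{|P|-1}\Big).$$
The values $\sigma(x)$ sum to at most $3\,\mathrm{OPT}(Y)$, and the values $1/(|P|-1)$ sum to at most $2k$. This proves the second claim.

All but at most $2\cdot3^\ell$ of these points satisfy $3^{\ell-1}\sigma(x)\le\mathrm{OPT}(Y)/2$. For such a point, taking $Z$ optimal for $Y-x$ gives $\mathrm{OPT}(Y)\le(1+3^{\ell-1})\mathrm{OPT}(Y-x)+\mathrm{OPT}(Y)/2$. This proves the first claim. $\square$

## 3 Lazy transformation

In this section, we analyze the following rule for an offline algorithm $\mathcal A$. At step $1$, call $\mathcal A$. At a later step $t$, let $Z$ be the result of the last call, made at step $s$. Keep $Z$ if $c_Z(X_t)\le(1+\epsilon)c_Z(X_s)$, and otherwise replace it by $\mathcal A(X_t)$.

**Theorem 3.1.** Suppose that $\mathcal A$ always returns an $\alpha$-approximation. Then the rule outputs a $(1+\epsilon)\alpha$-approximation at every step. In the random-order model, it makes $O(K\log(2+n/K))$ calls in expectation, where $K=k+1/\epsilon$.

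If $Z_t$ was computed at step $s$, define
$$f_t(y)=\min\Big\{1,\frac{c_{Z_t}(y)}{\epsilon\,c_{Z_t}(X_s)}\Big\}.$$
The rule ensures that $f_t(X_t)\le2/\epsilon$. Although $Z_t$ may be very sensitive to the input, we can bound its loss on the next point by comparing it with a solution of low average sensitivity.

**Lemma 3.2.** For $2\le t<n$, we have $\mathbb Ef_t(x_{t+1})=O\big(K/t+k/(n-t)\big)$.

**Proof.** Let $m=\lfloor t/2\rfloor$, and draw $B=B(X_m)$ with fresh randomness. Let $b(y)$ be a nearest point of $B$ to $y$, and put
$$g(y)=\min\Big\{1,\frac{2c_B(y)}{\epsilon\,\mathrm{OPT}(X_m)}\Big\}.$$
Since $c_{Z_t}(X_s)\ge c_{Z_t}(X_t)/2\ge\mathrm{OPT}(X_m)/2$, the triangle inequality gives
$$f_t(y)\le2^{\ell-1}\big(g(y)+f_t(b(y))\big),\qquad f_t(b(y))\le2^{\ell-1}\big(g(y)+f_t(y)\big).\tag{1}$$

We first show that $\mathbb Eg(x_i)=O(K/t)$ for every $i>m$. Condition on $Y=X_m+x_i$, so that $x_i$ is uniform in $Y$. Given $x_i$, couple $B=B(Y-x_i)$ maximally with $B'=B(Y)$. Then $B'$ is independent of $x_i$, and
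$$g(x_i)\le\mathbf 1[B\ne B']+\mathbf 1[\mathrm{OPT}(Y)>C_0\mathrm{OPT}(Y-x_i)]+\frac{2C_0\,c_{B'}(x_i)}{\epsilon\,\mathrm{OPT}(Y)}.$$
By Theorem 2.1 and Lemma 2.2, the three terms have expectations $O(k/t)$, $O(k/t)$ and $O(1/(\epsilon t))$.

Next, for $b\in B$, let $p_b$ and $q_b$ be the fractions of $x_{m+1},\dots,x_t$ and of $x_{t+1},\dots,x_n$, respectively, that are assigned to $b$. Given $B$ and the history up to step $t$, the point $x_{t+1}$ is uniform among the remaining points. Hence
$$\mathbb Ef_t(b(x_{t+1}))=\mathbb E\sum_bq_bf_t(b)\le3\,\mathbb E\sum_bp_bf_t(b)+\mathbb E\sum_b(q_b-3p_b)_+.$$
The first term is $O(K/t)$ by (1), the bound on $\mathbb Eg(x_i)$, and $f_t(X_t)\le2/\epsilon$.

For the second term, condition on $X_m$ and $B$. Then $p_b$ and $q_b$ have a common mean $\mu$, and their variances are at most $\mu/(t-m)$ and $\mu/(n-t)$. We may assume $\mu>0$. Using $(y-\mu/2)_+\le y^2/(2\mu)$, we obtain
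$$\mathbb E(q_b-3p_b)_+\le\mathbb E\big(q_b-\tfrac32\mu\big)_++3\,\mathbb E\big(\tfrac12\mu-p_b\big)_+\le\frac1{2(n-t)}+\frac3{2(t-m)}.$$
We sum over the at most $2k$ points of $B$ and apply (1). $\square$

**Proof of Theorem 3.1.** The approximation guarantee follows from
$$c_{Z_t}(X_t)\le(1+\epsilon)\alpha\,\mathrm{OPT}(X_s)\le(1+\epsilon)\alpha\,\mathrm{OPT}(X_t).$$
If consecutive calls occur at steps $s<s'$, then $\sum_{t=s}^{s'-1}f_t(x_{t+1})\ge1$. Thus the number of calls is at most $1+\sum_{t<n}f_t(x_{t+1})$. By Lemma 3.2 and $f_t\le1$, its expectation is $O(\sum_{t\le n}\min\{1,K/t\})=O(K\log(2+n/K))$. $\square$

## 4 Algorithm for high accuracy

The lazy rule reacts to growth of the cost even if the optimum grows equally fast. In this section, we avoid this loss.

**Theorem 4.1.** Let $\epsilon\le1/k$. There is a randomized online algorithm, using an exact offline solver, that outputs a $(1+\epsilon)$-approximation at every step and, in the random-order model, satisfies
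$$\mathbb ER=O\big(k^{1/3}\epsilon^{-2/3}\log^2(2/\epsilon)\log n\big).$$

Let $L=\log_2(2/\epsilon)$. If $1/\epsilon\le kL^3$, then $k+1/\epsilon\le2k^{1/3}\epsilon^{-2/3}L$ and Theorem 3.1 suffices. We therefore assume $\epsilon kL^3<1$ and set
$$M=k^{1/3}\epsilon^{-2/3}L,\qquad\lambda=\epsilon M.$$
Note that $\epsilon^{1/3}\le\lambda\le1$ and $\lambda^2M=kL^3\ge1$.

Let $\mathcal F$ be the class of functions $x\mapsto1-\exp(-(\mathrm{dist}(x,Z)/r)^\ell)$, where $Z\subset\mathbb R^d$, $1\le|Z|\le k$ and $r>0$. The next lemma is proved in Section 6.

**Lemma 4.2.** Let $S$ contain each point of $X$ independently with probability $\pi$, and let $\Gamma=\sup\{\pi f(X)-f(S):f\in\mathcal F,\ f(S)\le M\}$. Then $\Gamma\ge0$ and $\mathbb E\Gamma=O(\lambda M)$.

### 4.1 Algorithm

The algorithm gives $x_t$ a *timestamp* $T_t$, where $T_1<T_2<\cdots$ is an independent Poisson process of rate one. Let $S_u$ be the set of points with timestamps at most $u$, and let $V_u=\mathrm{OPT}(S_u)$. Let $Z^*_u$ be an optimal solution for $S_u$, chosen as a function of $S_u$ alone. A solution $Z$ is *valid* at time $u$ if $c_Z(S_u)\le(1+\epsilon)V_u$.

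Let $Q$ be the smallest power of two that is at least $(k/\epsilon)^2$. Each *epoch* $(2^j,2^{j+1}]$, $j\ge0$, is the root of a binary tree of intervals, obtained by repeated halving until there are $Q$ leaves. Such interval systems are common in adaptive online learning [6]. A node $(s,s+h]$ *fails* at the first time in it, if any, at which $Z^*_s$ is not valid.

At times $\tau\le1$, we hold $Z^*_\tau$. At times $\tau>1$, we proceed as follows.

1. If some node containing $\tau$ has not failed by time $\tau$, take the largest such node $(s,s+h]$ and hold $Z^*_s$.
2. When no such node remains, take the current optimum. Until the current leaf ends, replace the held solution by the current optimum whenever it becomes invalid. We call these replacements *repairs*.

The output at step $t$ is the solution held at time $T_t$. It can be computed online and is always valid.

For the analysis, we condition on $T=T_{n+1}$. The points of $X$ then have independent uniform timestamps in $(0,T)$. For $0<u<T$, define
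$$a_u(x)=\frac{M\,c_{Z^*_u}(x)}{V_u},\qquad f_u=1-e^{-a_u},\qquad w(u,h)=\frac hu+\frac h{T-u}.$$
Let $\Gamma_u$ be the quantity in Lemma 4.2 for $S=S_u$ and $\pi=u/T$.

For $v\ge u$, we have $f_v(S_u)\le a_v(S_v)\le M$. Moreover, $f_v$ belongs to $\mathcal F$ or, if $V_v=0$, is an increasing limit of members of $\mathcal F$. Therefore
$$\frac h{T-u}f_v(X\setminus S_u)-\frac huf_v(S_u)=w(u,h)\Big(\frac uTf_v(X)-f_v(S_u)\Big)\le w(u,h)\,\Gamma_u,\tag{2}$$
and in particular
$$\frac h{T-u}f_v(X\setminus S_u)\le w(u,h)(M+\Gamma_u).\tag{3}$$

### 4.2 Error at a fixed time

For $u<v$, let $N=S_v\setminus S_u$ and define
$$\Delta(u,v)=e^{-a_v(N)}-e^{-a_u(N)},\qquad G(u,v)=\frac M{V_u}\big(c_{Z^*_u}(S_v)-V_v\big)\ge0.$$
We use $G$ only when $V_u>0$. As in the analysis of follow-the-leader [10], optimality gives
$$c_{Z^*_v}(N)\le V_v-V_u\le c_{Z^*_u}(N).$$
It follows that $\Delta(u,v)\ge0$ and $G(u,v)\le a_u(N)-a_v(N)$. Hence
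$$e^{-a_u(N)}G(u,v)\le\Delta(u,v).\tag{4}$$
Let $J(u,v)$ be the sum of $\Delta(\tau-,\tau)$ over the timestamps $\tau\in(u,v]$. The exponentials make these quantities telescope in expectation, however large the individual costs are.

**Lemma 4.3.** Let $u_i=u_0+ih$, and suppose that $0<u_i<T$ and $w(u_i,h)\le1/M$ for $0\le i<r$. Then
$$\sum_{i<r}\mathbb E\Delta(u_i,u_{i+1})\le1+O(\lambda M)\sum_{i<r}w(u_i,h).$$
Also, for $0<u<v<T$,
$$\mathbb EJ(u,v)\le1+O(\lambda M)\int_u^v\Big(\frac1\tau+\frac1{T-\tau}\Big)d\tau.$$

**Proof.** Since $w(u_i,h)\le1$, we have $h<u_i$ and $u_{i+1}<T$. Define
$$\varphi(u)=\mathbb E\prod_{x\in S_u}\Big(1-\frac huf_u(x)\Big)\in[0,1].$$
Fix $u=u_i$ and $v=u+h$, and write $w=w(u,h)$.

Given $S_v$, each of its points lies in $N$ independently with probability $h/v$. Thus $\mathbb Ee^{-a_v(N)}=\varphi(v)$.

Given $S_u$, each remaining point lies in $N$ independently with probability $q=h/(T-u)$. Since $0\le e^{-y}-(1-y)\le y^2$ on $[0,1]$, we have
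$$\mathbb Ee^{-a_u(N)}=\mathbb E\prod_{x\notin S_u}(1-qf_u(x))\ge\mathbb E\Big[e^{-qf_u(X\setminus S_u)}-q^2f_u(X\setminus S_u)\Big].$$
On the other hand, $\varphi(u)\le\mathbb Ee^{-(h/u)f_u(S_u)}$. By (2) and (3),
$$\mathbb E\Delta(u,v)\le\varphi(v)-\varphi(u)+w\,\mathbb E\Gamma_u+w^2(M+\mathbb E\Gamma_u).$$
The last two terms are $O(\lambda Mw)$ by Lemma 4.2 and $wM\le1\le\lambda M$. Summing over $i$ proves the first claim.

For the second claim, divide $(u,v]$ into $r$ equal parts. Once each part contains at most one timestamp, the sum of $\Delta$ over the parts equals $J(u,v)$. We let $r\to\infty$ and apply Fatou's lemma. $\square$

### 4.3 Error over an interval

A solution may become invalid and later become valid again, so we need a maximal inequality. Call a node $(s,s+h]$ with $s<T$ *short* if $w(s,h)\le1/(4M)$.

**Lemma 4.4.** A short node $I=(s,s+h]$ fails with probability
$$O\Big(Mw(s,h)+\frac{\mathbb E\Delta(s,s+2h)+\mathbb EJ(s,s+h)}\lambda\Big).$$

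**Proof.** Put $v=s+2h$. As $4h\le T-s$, we have $T-\tau\ge(T-s)/2$ for $\tau\le v$. Let $\eta=w(s,h)(M+\Gamma_s)$, which has expectation $O(Mw(s,h))$.

We condition on $S_s$ and prove the bound with $\eta$ in place of $Mw(s,h)$. We may assume $\eta\le1/16$. If $V_s=0$, failure requires a point with $f_s(x)=1$ to arrive in $I$, which has probability at most $\eta$ by (3). So we also assume $V_s>0$, and write $Y_\tau=G(s,\tau)$, with $Y_s=0$.

*Removing expensive points.* Color each $x\notin S_s$ red with probability $f_s(x)$, independently of everything else. Let $\mathcal E$ be the event that no red point arrives in $(s,v]$. By (3), $\Pr[\mathcal E^c]\le2\eta$. Given the timestamps, $\mathcal E$ has probability $e^{-a_s(S_v\setminus S_s)}$. Hence (4) gives
$$\mathbb E[Y_v\mathbf 1_{\mathcal E}]\le\mathbb E\Delta(s,v).\tag{5}$$
Let $\mathbb E'$ denote expectation conditioned further on the colors and on $\mathcal E$. Under this conditioning, the non-red points outside $S_s$ have independent uniform timestamps in $(s,T)$.

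For $\tau\in[s,s+h]$, call $x\notin S_\tau$ *heavy at $\tau$* if $a_\tau(x)>1$. Such a point has $f_\tau(x)>1/2$. By (3),
$$\frac{\#\{\text{points heavy at }\tau\}}{T-\tau}\le\frac{4\eta}h.\tag{6}$$
Let $U_\tau$ be the set of points outside $S_\tau$ that are neither red nor heavy at $\tau$. Define
$$\psi_\tau(x)=\frac M{V_s}\big(c_{Z^*_s}(x)-c_{Z^*_\tau}(x)\big),\qquad\beta_\tau=\frac{\psi_\tau(U_\tau)}{T-\tau}.$$

*A positive drift is visible at time $v$.* Using $Z^*_\tau$ as a candidate solution for $S_v$, we get
$$Y_v\ge Y_\tau+\psi_\tau(S_v\setminus S_\tau)\ge\psi_\tau(S_v\setminus S_\tau).$$
Condition also on $S_\tau$, and let $H$ be the event that no point heavy at $\tau$ arrives in $(\tau,v]$. By (6), it has probability at least $1-8\eta\ge1/2$. It is independent of the timestamps of $U_\tau$.

As $Y_v\ge0$, we have $Y_v\ge\mathbf 1_H\,\psi_\tau(U_\tau\cap S_v)$. The second factor has mean $(v-\tau)\beta_\tau$, and $v-\tau\ge h$. Thus $\mathbb E'[Y_v\mid S_\tau]\ge h(\beta_\tau)_+/2$, and integration gives
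$$\mathbb E'\int_s^{s+h}(\beta_\tau)_+\,d\tau\le2\,\mathbb E'Y_v.\tag{7}$$

*Stopping.* Call an arrival at time $\tau$ heavy if the point is heavy at $\tau-$. Let $\theta$ be the first time in $I$ at which $Y_\tau>\lambda$, or $V_\tau>2V_s$, or a heavy arrival occurs. Set $\theta=s+h$ if there is no such time.

Let $\hat Y$ be the sum of the jumps of $Y$ at non-heavy arrivals in $(s,\theta]$. It equals $Y_\theta$ or $Y_{\theta-}$, so it is nonnegative. If such an arrival brings the point $x$ at time $\tau$, then by (4),
$$Y_\tau-Y_{\tau-}=\psi_{\tau-}(x)+\frac{V_{\tau-}}{V_s}G(\tau-,\tau)\le\psi_{\tau-}(x)+2e\,\Delta(\tau-,\tau).$$
Each point of $U_{\tau-}$ arrives at rate $1/(T-\tau)$. Hence the terms $\psi_{\tau-}(x)$ have expected sum $\mathbb E'\int_s^\theta\beta_\tau\,d\tau$. By (7),
$$\mathbb E'\hat Y\le2\,\mathbb E'Y_v+2e\,\mathbb E'J(s,s+h).\tag{8}$$

If $I$ fails at time $\tau$, then $Y_\tau>\epsilon M=\lambda$. So if $\mathcal E$ holds and $I$ fails, one of the following occurs.

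- There is a heavy arrival in $I$. By (6), this has probability at most $4\eta$.
- $V_{s+h}>2V_s$. Then $a_s(S_{s+h}\setminus S_s)>M\ge1$, and hence $f_s(S_{s+h}\setminus S_s)>1/2$. By (3) and Markov's inequality, this has probability at most $2\eta$.
- $\hat Y>\lambda$. By (8), (5) and Markov's inequality, this occurs together with $\mathcal E$ with probability at most $\big(2\,\mathbb E\Delta(s,v)+2e\,\mathbb EJ(s,s+h)\big)/\lambda$.

Adding these bounds to $\Pr[\mathcal E^c]$ proves the lemma. $\square$

### 4.4 Proof of Theorem 4.1

We count changes of the held solution during $(1,T)$. This period meets $O(\log(2+T))$ epochs. Let $F$ be the number of nodes that fail.

Apart from repairs, the solution changes only at the start of an epoch, at a failure, or at the start of the right child of a failed node. Indeed, when the node in use (or a leaf in case 2) ends, all its proper ancestors have failed. So there are at most $2F+O(\log(2+T))$ such changes.

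*Failures.* Fix an epoch $(2^j,2^{j+1}]$ and a depth, and consider the nodes $(s,s+h]$ at that depth with $s<T$. As $w(\cdot,h)$ is convex, the short ones are consecutive.

Apply the first part of Lemma 4.3, with step $2h$, separately to the odd-numbered and the even-numbered short nodes. Apply the second part to their union, noting that the integral over a short node is at most $2w(s,h)$. By Lemma 4.4, the expected number of failing short nodes is $O(1/\lambda+M\sum_{\text{short}}w(s,h))$.

Every other node satisfies $1\le4M\min\{1,w(s,h)\}$. Since $1/\lambda\le M$, the expected number of failures in this epoch and depth is
$$O\Big(M+M\sum_s\min\{1,w(s,h)\}\Big).$$
The sum is at most $2$ if $2^{j+2}\le T$. For the at most two other epochs, comparison with a harmonic sum bounds it by $O(\log(2Q))=O(L)$. There are $O(L)$ depths, so
$$\mathbb EF=O\big(ML(\log(2+T)+L)\big).$$

*Repairs.* For a point $x$ with timestamp $u$, write $\xi_x=\xi(x,S_u)$. Suppose that $Z=Z^*_\tau$ is taken in case 2 at time $\tau$ and repaired at time $\tau'$. Then $c_Z(S_{\tau'}\setminus S_\tau)>\epsilon V_{\tau'}$. As $Z$ is valid just before each arrival in $(\tau,\tau']$, each of these points has $\xi_x\ge\min\{1,c_Z(x)/(\epsilon V_{\tau'})\}$. So their values $\xi_x$ sum to at least $1$.

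Hence a leaf $I$ has at most $\Xi=\sum_x\xi_x$ repairs, where the sum is over the arrivals in $I$. If $\Xi\ge2$, then $\Xi\le\Xi^2-\Xi\le\sum_{x\ne x'}\xi_x\xi_{x'}$. The number of repairs in $I$ is therefore at most
$$\mathbf 1[I\text{ fails}]+\sum_{x\ne x'}\xi_x\xi_{x'}.$$

Let $s$ be the left end of $I$. Suppose that a set of points has independent uniform timestamps in $(0,b)$, where $b>s$. Each point lies in $S_u$ with probability $u/b$, independently of the others. By Lemma 2.2, the expected sum of $\xi_x$ over the arrivals in $I$ is
$$\int_{I\cap(0,b)}\frac1b\sum_x\mathbb E\,\xi(x,S_u\cup\{x\})\,du=\int_{I\cap(0,b)}\frac1u\,\mathbb E\sum_{x\in S_u}\xi(x,S_u)\,du=O\Big(\frac k{\epsilon Q}\Big).$$

We apply this bound twice. First, condition on the later point $x'$ of a pair, its timestamp $b$, and $S_b$. These determine $\xi_{x'}$, and the other points of $S_b$ have independent uniform timestamps in $(0,b)$. Second, sum over $x'$ using $b=T$. This gives $\mathbb E\sum_{x\ne x'}\xi_x\xi_{x'}=O(k^2/(\epsilon Q)^2)=O(1/Q)$. An epoch has $Q$ leaves, so the expected number of repairs is at most $\mathbb EF+O(\log(2+T))$.

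Finally, we remove the conditioning on $T$. In expectation at most one point arrives by time $1$, and $\mathbb E\log(2+T)\le\log(n+3)$. Thus $\mathbb ER=O(ML(\log n+L))$. If $n\ge\epsilon^{-1/2}$, then $L=O(\log n)$. Otherwise, $R\le n\le M$. In both cases $\mathbb ER=O(ML\log n)$. $\square$

## 5 Lower bounds

In this section, algorithms may be randomized, know $n$, and use unlimited computation.

**Theorem 5.1.** Let $k\ge2$. Consider an online algorithm that, for each input of size $n$ and each step, outputs an $\alpha$-approximation with probability at least $0.999$ over the order and its own randomness. Its worst-case value of $\mathbb ER$ satisfies the following.

1. For $\mathcal C=\mathbb R$, any finite $\alpha$ and $n\ge3k$, it is $\Omega(k\log(n/k))$.

Now let $\alpha=1+\epsilon$, $\epsilon\le1/k$ and $n\ge(100/\epsilon)^3$.

2. For $\ell=1$ and $\mathcal C=\mathbb R$, it is $\Omega(k^{1/3}\epsilon^{-2/3}\log n/\log(2/\epsilon))$. The same holds for every $\ell\ge1$ with a suitable set $\mathcal C\subset\mathbb R^2$ depending on the parameters.
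3. For $\ell>1$ and $\mathcal C=\mathbb R$, it is $\Omega(\sqrt{k/\epsilon}\,\log n/\log(2/\epsilon))$.

The last two parts use one-center instances whose optimum moves unpredictably. A *$(\mu,\gamma)$-gadget* consists of a distribution on a unit segment and a set of allowed centers, one of which is within distance $1$ of the whole support. We require the following for every even $N\in[\mu/2,4\mu]$. With probability at least $1/2$, an i.i.d. sample $P$ of size $N$ is *unstable*: for every allowed center $z$, with probability at least $1/4$ over a new sample $x$, the cost of $z$ on $P+x$ exceeds the one-center optimum by at least $\gamma$.

**Lemma 5.2.** For $\mu\ge400$, there are $(\mu,\gamma)$-gadgets with

- (a) $\gamma=\Omega(\mu^{-1/2})$ for $\ell=1$ and centers in $\mathbb R$;
- (b) $\gamma=\Omega(\mu^{-1/2})$ for every $\ell\ge1$ and centers on an arc in $\mathbb R^2$;
- (c) $\gamma=\Omega(\mu^{-1})$ for $\ell>1$ and centers in $\mathbb R$.

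**Proof.** (a) Draw $U$ uniformly from $[0,1]$, and clip $\frac12+\frac{\sqrt\mu}{10}(U-\frac12)$ to $[0,1]$. Each endpoint has mass at least $1/4$.

Consider the two middle order statistics of $N$ copies of $U$. Each has second moment about $1/2$ at most $1/(2N)\le1/\mu$, so each is clipped with probability at most $1/25$. Their spacing is at least $1/(10N)$ with probability $(1-\frac1{10N})^N\ge0.9$. Thus, with probability more than $1/2$, the middle points $y\le y'$ of $P$ satisfy $y'-y\ge1/(400\sqrt\mu)$.

Both $y$ and $y'$ are optimal for $P$. Hence the excess cost of $z$ is at least $|z|-y$ if $x=0$, and at least $|1-z|-(1-y')$ if $x=1$. These two bounds sum to at least $y'-y$.

(b) Use the uniform distribution on $p=(0,0)$ and $p'=(1,0)$, and let $\kappa=20/\sqrt\mu\le1$. For $|u|\le1/4$, allow the point $z_u$ in the upper half-plane with
$$\|z_u-p\|^\ell=1+u+\kappa u^2,\qquad\|z_u-p'\|^\ell=1-u+\kappa u^2.$$
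It exists because both distances lie in $[3/4,3/2]$.

With $A$ points at $p$ and $B$ points at $p'$, the cost is $(A+B)(1+\kappa u^2)+(A-B)u$. This quadratic is minimized at $u=(B-A)/(2\kappa(A+B))$. With probability at least $3/4$, the sample has $|A-B|\le2\sqrt N$. The minimizers for $P+p$ and $P+p'$ then lie in $[-1/4,1/4]$ and differ by $1/(\kappa(N+1))$. So every allowed center has excess at least $1/(4\kappa(N+1))$ in one of the two cases.

(c) Use the uniform distribution on $\{0,1\}$, and again assume $|A-B|\le2\sqrt N$. The minimizer of $A|z|^\ell+B|1-z|^\ell$ is $1/(1+(A/B)^{1/(\ell-1)})$. The ratios $(A+1)/B$ and $A/(B+1)$ lie in $[1/2,2]$ and differ by $\Omega(1/\mu)$. Hence the two possible minimizers also differ by $\Omega(1/\mu)$.

Both costs have second derivative $\Omega(\mu)$ on $(0,1)$, and clipping a center to $[0,1]$ does not increase either cost. So every center has excess $\Omega(1/\mu)$ in one of the two cases. $\square$

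**Proof of Theorem 5.1.** *Part 1.* Let $X=\{\Lambda,\Lambda^2,\dots,\Lambda^n\}$, where $\Lambda$ is sufficiently large in terms of $n$ and $\alpha$. For $t\ge k$, let $y$ be the $(k-1)$-th largest point of $X_t$. Then $\mathrm{OPT}(X_t)\le n(y/\Lambda)^\ell$. So an $\alpha$-approximation has one center within $y/10$ of each of the $k-1$ largest points, and its last center is within $y/5$ of $0$. In particular, it determines the $k-1$ largest points.

Let $t'=\lceil(1+1/k)t\rceil\le(1+2/k)t$. The $k-1$ largest points of $X_{t'}$ all lie in $X_t$ with probability at most $(t/t')^{k-1}\le2/3$. Thus a reclustering occurs in $(t,t']$ with probability at least $1/3-0.002$. There are $\Omega(k\log(n/k))$ disjoint intervals of this form.

*Parts 2 and 3.* Let $\mu=\lfloor c(\epsilon k)^{-2/3}\rfloor$ in part 2 and $\mu=\lfloor c(\epsilon k)^{-1/2}\rfloor$ in part 3, for a small constant $c\in(0,1]$. If $\mu<C\log k$ for a large constant $C$, the claimed bound is $O(k\log n)$ and follows from part 1. Otherwise, put $m=(k-1)\mu\le1/\epsilon$. For small enough $c$, Lemma 5.2 gives a gadget with $\gamma>6\epsilon m$.

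We draw the stream i.i.d. from the distribution below. This suffices because, given the resulting multiset, the order is uniform.

Let $b_i=(100m)^i$, and use the *levels* $i\ge1$ with $2mb_i\le n$. There are $\Omega(\log n/\log(2/\epsilon))$ of them. Let $\Lambda$ be sufficiently large in terms of $n$. Level $i$ consists of $k-1$ copies of the gadget, scaled by $\Lambda^{2i}$ and translated along the first axis by $j\Lambda^{2i+1}$ for $j=1,\dots,k-1$.

With probability $1/b_i$, a point is drawn from a uniformly random copy at level $i$. With the remaining probability, it is the origin. For gadget (b), $\mathcal C$ consists of the origin and all copies of the arc.

Fix a level $i$, write $b=b_i$, and let $t\in\{mb,(m+1)b,\dots,(2m-1)b\}$. Each of the following properties of $X_t$ fails with probability at most $1/40$.

- It contains no point of a higher level (by a union bound).
- Every copy at level $i$ has between $\mu/2$ and $4\mu$ points (by Chernoff's bound, as $\mu\ge C\log k$).
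- It contains the origin.

The number of points in a fixed copy is binomial with success probability below $1/2$, so it is even with probability at least $1/2$. Hence, with probability at least $\frac12(\frac12-\frac1{40})-\frac3{40}>0.16$, all three properties hold and the sample in this copy is unstable.

Independently, with probability at least $(1-2/b)^b\ge0.1$, the next $b$ points include exactly one point of level $i$ and none of a higher level. Consider the copy that receives this point, and the center of $Z_t$ nearest to that copy. Measure costs in units of $\Lambda^{2i\ell}$. With probability at least $0.16\cdot0.1/4=0.004$, all the above events hold and this center has excess at least $\gamma$ on that copy.

In this event, $X_{t+b}$ consists of $k$ far-apart groups: the $k-1$ copies, and a group near the origin that can be served at cost at most $1$. Thus $\mathrm{OPT}(X_{t+b})\le4m+2\le6m$. A $(1+\epsilon)$-approximation must use exactly one center for each group, and its excess on any group is at most $6\epsilon m<\gamma$. So $Z_t$ is not such an approximation for $X_{t+b}$.

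A reclustering therefore occurs in $(t,t+b]$ with probability at least $0.003$. There are $m$ such intervals for each level, and all of them are disjoint. $\square$

Next, we separate order-oblivious algorithms from general ones.

**Theorem 5.3.** Let $k=\ell=1$, $\mathcal C=\mathbb R$, $\epsilon\le1/16$ and $n\ge4/\epsilon^2$. Suppose that an order-oblivious algorithm outputs a $(1+\epsilon)$-approximation with probability at least $2/3$ on every prefix. Then $\mathbb ER=\Omega(\epsilon^{-1}\log(\epsilon^2n))$ on some input.

**Proof.** Draw $\theta$ uniformly from $\Theta=[\frac12-4\epsilon,\frac12+4\epsilon]$, and let the points be i.i.d. $\mathrm{Bernoulli}(\theta)$. Let $p_t(j)$ be the probability that the center exceeds $1/2$ when $j$ of the first $t$ points are ones.

Fix $t\ge\epsilon^{-2}$, and put $j_-=\lfloor t/2-2\epsilon t\rfloor$ and $j_+=\lceil t/2+2\epsilon t\rceil$. The approximation guarantee gives $p_t(j_-)\le1/3$ and $p_t(j_+)\ge2/3$.

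For $j_-\le j<j_+$, the first $t-1$ points contain exactly $j$ ones with probability
$$\frac1{8\epsilon t}\Pr[\mathrm{Beta}(j+1,t-j)\in\Theta]\ge\frac3{32\epsilon t}.$$
Here we used Chebyshev's inequality: this Beta distribution has mean within $3\epsilon$ of $1/2$ and variance at most $1/(4t)$.

Given such a prefix, each value of $x_t$ has probability at least $1/4$. So a reclustering occurs with probability at least
$$\tfrac14\big(|p_t(j)-p_{t-1}(j)|+|p_t(j+1)-p_{t-1}(j)|\big)\ge\tfrac14|p_t(j+1)-p_t(j)|.$$
Summing over $j$ gives $\Pr[Z_t\ne Z_{t-1}]=\Omega(1/(\epsilon t))$. We then sum over $t$. $\square$

## 6 Proof of Lemma 4.2

We first prove an entropy bound that depends on neither the dimension nor the number of points. It combines Dudley's sampling argument [8] with a perceptron cover as in [19].

**Lemma 6.1.** Let $W\subset\mathbb R^d$ be finite, $B>0$ and $\delta\in(0,1]$. Let $\mathcal G\subseteq\{\sqrt f:f\in\mathcal F,\ f(W)\le B\}$ have pairwise distances at least $\delta\sqrt B$ in $\ell_2(W)$. Then $\log|\mathcal G|=O(k\delta^{-2}\log(2k/\delta))$.

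**Proof.** The family $\mathcal G$ is finite, as it is bounded and separated. Assume $|\mathcal G|\ge2$, and put $\bar f(x)=\max_{g\in\mathcal G}g(x)^2$.

*Envelope.* Let $\sqrt{f_0}\in\mathcal G$ have the smallest radius $r$, and partition $W$ into the clusters of its centers. We use the triangle inequality and $1-e^{-u}\le\min\{1,u\}\le2(1-e^{-u})$. For $\sqrt f\in\mathcal G$ and $x,y$ in the same cluster $P$, they give
$$f(x)\le2\cdot3^{\ell-1}\big(f_0(x)+f_0(y)+f(y)\big).$$
Averaging over $y$ yields $\bar f(x)\le2\cdot3^{\ell-1}(f_0(x)+2B/|P|)$. Hence $\bar f(W)=O(kB)$.

*Sampling.* Draw $y_1,\dots,y_q$ independently from $W$ with probabilities proportional to $\bar f$, and define
$$\|u\|_*^2=\frac{\bar f(W)}q\sum_{i=1}^q\frac{u(y_i)^2}{\bar f(y_i)}.$$
For $u=g$ or $u=g-g'$ with $g,g'\in\mathcal G$, this has mean $\|u\|_2^2$, and each summand lies in $[0,1]$. By Chernoff's bound and a union bound, there is a sample of size $q=O(k\delta^{-2}\log|\mathcal G|)$ such that
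$$\|g\|_*^2\le2B,\qquad\|g-g'\|_*^2\ge\delta^2B/2$$
for all distinct $g,g'\in\mathcal G$. Fix such a sample.

*Encoding a center.* Let $\gamma=c\delta$ for a small constant $c>0$. For a center $z$, let $y$ be its nearest sample point, and write $z=y+\rho v$ with $\rho=\|z-y\|$ and $\|v\|\le1$. Let $u_i$ be the unit vector in direction $y_i-y$, or $0$ if $y_i=y$.

Start from $v'=0$. While some $i$ has $|\langle u_i,v-v'\rangle|>\gamma$, add $\pm\gamma u_i$ to $v'$, with the sign of that inner product. Each step decreases $\|v-v'\|^2$ by at least $\gamma^2$. So there are at most $q(2q+1)^{1/\gamma^2}$ possible final pairs $(y,v')$. Define
$$D_i=\|y_i-y\|^2-2\rho\langle y_i-y,v'\rangle+\rho^2.$$
Since $\rho\le\|y_i-z\|$ and $\|y_i-y\|\le2\|y_i-z\|$, we have $D_i=(1\pm4\gamma)\|y_i-z\|^2$.

*Encoding a function.* Let $\chi(u)=(1-\exp(-u^{\ell/2}))^{1/2}$. A function $g\in\mathcal G$ with centers $Z$ and radius $r$ satisfies $g(y_i)=\min_{z\in Z}\chi(\|y_i-z\|^2/r^2)$. The function $\chi$ is increasing, and $\chi(\kappa u)\le\kappa^{\ell/4}\chi(u)$ for $\kappa\ge1$.

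For each $z\in Z$, round $\min\{\chi(D_i/r^2),\bar f(y_i)^{1/2}\}$ down to a multiple of $\gamma(\bar f(y_i)/k)^{1/2}$. Let $\tilde g(y_i)$ be the minimum of these values over $z$. Then
$$|\tilde g(y_i)-g(y_i)|\le O(\gamma)g(y_i)+\gamma\big(\bar f(y_i)/k\big)^{1/2}.$$
Hence $\|\tilde g-g\|_*=O(\gamma\sqrt B)\le\delta\sqrt B/4$ for small $c$, and the map $g\mapsto\tilde g$ is injective.

For fixed $(y,v')$, the rounded vector of a center is determined by the signs of at most $q\sqrt k/\gamma$ affine functions of $(\rho,\rho^2,r^2)\in\mathbb R^3$. These have $O((q\sqrt k/\gamma)^3)$ sign patterns. Therefore
$$|\mathcal G|\le\Big(q(2q+1)^{1/\gamma^2}\cdot O\big((q\sqrt k/\gamma)^3\big)\Big)^k.$$
Substituting the value of $q$ gives $\log|\mathcal G|=O\big(k\delta^{-2}(\log(2k/\delta)+\log(2+\log|\mathcal G|))\big)$, which implies the claim. $\square$

We turn this into a bound on the offset Rademacher complexity of [13].

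**Lemma 6.2.** Let $W\subset\mathbb R^d$ be finite, let $(\sigma_x)_{x\in W}$ be independent uniform signs, and let $\nu\in(0,1]$. Then
$$\mathbb E\sup_{f\in\mathcal F}\sum_{x\in W}(\sigma_x-\nu)f(x)=O\Big(\frac k\nu\log^3\frac{2k}\nu\Big).$$

**Proof.** For $B\ge k$, let $\Phi_B=\sup\{\sum_x\sigma_xf(x):f\in\mathcal F,\ f(W)\le B\}$. Any two functions in this supremum satisfy
$$\|f-f'\|_2\le2\|\sqrt f-\sqrt{f'}\|_2,\qquad\|f-f'\|_1\le2\sqrt B\,\|\sqrt f-\sqrt{f'}\|_2.$$
We apply chaining, starting from $0$ and using maximal separated families from Lemma 6.1 at scales $\delta=2^{-j}$, $1\le j\le\lceil\log_2B\rceil$. The links at scale $j$ have $\ell_2$ norm $O(2^{-j}\sqrt B)$, and the logarithm of their number is $O(k4^j\log(2B))$. So each scale contributes $O(\sqrt{kB\log(2B)})$. The final remainder has $\ell_1$ norm at most $2$. Hence
$$\mathbb E\Phi_B=O\big(\sqrt{kB}\log^{3/2}(2B)\big).$$

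Choose $B_0=Ck\nu^{-2}\log^3(2k/\nu)$, with $C$ so large that $\mathbb E\Phi_B\le\nu B/4$ for all $B\ge B_0$. The function $\Phi_B$ is convex and $\sqrt B$-Lipschitz in $\sigma$. By the convex concentration inequality [2, Theorem 6.10], $\Pr[\Phi_B>\mathbb E\Phi_B+u]\le e^{-u^2/(8B)}$ for $u>0$.

Let $B_j=2^jB_0$, and split $\mathcal F$ according to the value of $f(W)$. The expectation in the lemma is at most
$$\mathbb E\Phi_{B_0}+\sum_{j\ge1}\mathbb E\Big(\Phi_{B_j}-\frac{\nu B_j}2\Big)_+\le\frac{\nu B_0}4+\sum_{j\ge1}\frac{16}\nu e^{-\nu^2B_j/128}=O(\nu B_0).\qquad\square$$

**Proof of Lemma 4.2.** Letting $r\to\infty$ shows that $\Gamma\ge0$. Let $S'$ be an independent copy of $S$. We have $\pi f(X)=\mathbb Ef(S')$, and $f(S\setminus S')\le M$ for every $f$ in the definition of $\Gamma$. Thus
$$\mathbb E\Gamma\le\lambda M+\mathbb E\sup_{f\in\mathcal F}\big(f(S')-f(S)-\lambda f(S\setminus S')\big).$$
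Condition on $W=S\triangle S'$. Set $\sigma_x=1$ on $S'\setminus S$ and $\sigma_x=-1$ on $S\setminus S'$. These are independent uniform signs, and the expression inside the supremum equals
$$\Big(1+\frac\lambda2\Big)\sum_{x\in W}\Big(\sigma_x-\frac\lambda{2+\lambda}\Big)f(x).$$
Since $\log(2k/\lambda)=O(L)$, Lemma 6.2 gives $\mathbb E\Gamma\le\lambda M+O(kL^3/\lambda)=O(\lambda M)$. $\square$
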